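# Equivalence tests with optimal error exponents for regression curves sharing common parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two dose response curves are called equivalent if their maximal deviation lies below a given margin. For parametric curves with common parameters, the available guarantees are the asymptotic level and the consistency of a constrained bootstrap test. In this paper we determine the best exponential rate at which the type II error of an asymptotically valid test can vanish. We construct a test that attains this rate for every unknown error density with monotone tails. For heavy-tailed errors the rate of the bootstrap test is zero, whereas the optimal rate is positive in the usual models with a common placebo effect. A permutation version keeps its level for every sample size and every error distribution, and it has the optimal rate among such tests without any condition on the errors. We also characterize when tests with this finite sample guarantee can have nontrivial power. Finally, both versions attain the corresponding local power envelope.

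## 1 Introduction

Dose response relationships are often studied in two populations at once, and one would like to show that the two regression curves differ by less than a margin $\varepsilon$ over the whole dose range. Tests based on confidence bands were given by Liu et al. (2009) for normal linear models and by Gsteiger et al. (2011) for nonlinear models. Dette et al. (2018) estimated the maximal deviation directly and calibrated it by a constrained parametric bootstrap. Möllenhoff, Bretz and Dette (2020), abbreviated MBD, extended this method to curves with common parameters, such as the placebo effect. Their Theorem 2.1 states that the test has asymptotic level $\alpha$ and is consistent if the errors are centered and have finite variance.

The approach has since been carried over to the $L^1$-distance (Bastian et al., 2023), to multi-regional trials (Dette et al., 2024) and to regional treatment effect curves (arXiv:2612.14323). The guarantees remain of the same type. To our knowledge, it has not been determined how fast the type II error can decrease in this problem, or when the level can be guaranteed in finite samples under an unknown error distribution.

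In this paper we answer both questions. In Section 2 we construct a test which has the two properties in Theorem 2.1 of MBD and whose type II error has the optimal exponent. The test also has optimal local power, and the bootstrap test falls short in both respects. In Section 3 we show that finite sample validity and nontrivial power are compatible exactly when certain contrasts separate the hypotheses. We also treat exponentially small levels. Section 4 applies the results to the trial discussed by MBD. All proofs are given in the appendix.

The construction uses several known ideas. Screening the parameters before testing them is due to Berger and Boos (1994), and Chaudhuri and Zivot (2011) combined it with efficient scores. Our divergence statistic and its analysis follow Hoeffding (1965), Tusnády (1977) and Gutman (1989). Optimality of the type II exponent is known as Hodges–Lehmann optimality; see Nikitin (1987) for goodness of fit and Canay and Otsu (2012) for moment conditions. Adaptation to an unknown density goes back to Hájek (1962) and Bickel (1982), and we estimate the score by the criterion of Cox (1985). The impossibility argument in Section 3 is that of Bahadur and Savage (1956). Locally optimal equivalence tests for smooth functionals were studied by Romano (2005).

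## 2 Methodology

### 2.1 Models with common parameters

Let $m_1(d,b)$ and $m_2(d,b)$ be regression functions on a dose range $\mathcal D$. The vector $b\in B\subset\mathbb R^p$ collects all parameters, each common parameter being listed once. We number the combinations of group and dose by $i=1,\dots,k$ and call them *cells*. The observations are
$$Y_{ij}=\mu_i(\beta)+\eta_{ij},\qquad j=1,\dots,n_i,\qquad n=\sum_i n_i,$$
where $\mu_i(b)$ is the value of the relevant regression function in cell $i$.

The cells are partitioned into *strata* $C_1,\dots,C_R$. The errors are independent, with an unknown law $F_r$ in stratum $C_r$. The model of MBD has $R=2$, with the two groups as strata. The choice $R=1$ describes groups with the same error law. We write $N_r=\sum_{i\in C_r}n_i$, $\zeta_i=\lim n_i/n$ and $\lambda_r=\lim N_r/n$.

Let $\mathcal F_0$ be the set of all tuples $F=(F_1,\dots,F_R)$ of laws. Let $\mathcal F_1$ be the subset with means zero and variances $\sigma_r^2\in(0,\infty)$. Put $\Delta=m_1-m_2$ and $d_\infty(b)=\max_{d\in\mathcal D}|\Delta(d,b)|$. We test
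$$H_0:\ \beta\in B_0=\{b\in B:d_\infty(b)\ge\varepsilon\}\qquad\text{versus}\qquad H_1:\ d_\infty(\beta)<\varepsilon .$$

Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. A sequence of tests is *valid on* $\mathcal F_\kappa$, $\kappa\in\{0,1\}$, if
$$\limsup_{n\to\infty}\mathbb P_{b,F}(\text{reject})\le\alpha\qquad\text{for all }b\in B_0,\ F\in\mathcal F_\kappa .$$
Validity on $\mathcal F_1$ is the level property in Theorem 2.1 of MBD. Assumptions 1 and 2 of Section 6.1 are in force throughout.

### 2.2 Testing equivalence with an optimal error exponent

For $b\in B$ let $e_{ij}(b)=Y_{ij}-\mu_i(b)$ be the residuals. Denote their empirical distribution in cell $i$ by $\hat F_{i,b}$, their pooled empirical distribution in stratum $r$ by $\bar F_{r,b}$, and the mean of the latter by $\bar e_r(b)$. With KL denoting the Kullback–Leibler divergence, put
$$\mathrm{JS}(Q_1,\dots,Q_k)=\sum_r\sum_{i\in C_r}\zeta_i\,\mathrm{KL}(Q_i\|\bar Q_r),\qquad \bar Q_r=\sum_{i\in C_r}\frac{\zeta_i}{\lambda_r}Q_i .$$
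We write $\mathrm{JS}_n$ for the same quantity with weights $n_i/n$.

Let $a_i(b)=\nabla\mu_i(b)$ and $\bar a_r(b)=\sum_{i\in C_r}n_ia_i(b)/N_r$, and define
$$A_r(b)=\sum_{i\in C_r}\frac{n_i}{n}(a_i-\bar a_r)(a_i-\bar a_r)^T,\qquad D_r(b)=\frac{N_r}{n}\bar a_r\bar a_r^T .$$
The gradients at the extremal doses form the compact set
$$\mathcal G(b)=\{s\nabla_b\Delta(d,b):\ d\in\mathcal D,\ s=\pm1,\ s\Delta(d,b)=d_\infty(b)\}.$$
We fix a measurable choice $g_b\in\mathcal G(b)$.

The tuning constants are
$$\gamma=\alpha/n,\qquad L=\lceil\log n\rceil,\qquad \rho=\Big(\frac{\log(4k/\gamma)}{2\min_in_i}\Big)^{1/2}.$$
Let $\Psi_n$ be the set of $C^1$ functions on $\mathbb R$ that vanish outside $[-L,L]$ and have an $L$-Lipschitz derivative. This set is convex and compact in $C^1$. Finally, put
$$\mathcal I(\psi,P)=2\int\psi'\,dP-\mathrm{Var}_P(\psi).$$

The test has two versions. The version $\kappa=1$ uses that the errors are centered. The version $\kappa=0$ does not, and for it all terms with a factor $\kappa$ are omitted.

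**Algorithm 2.1.** Carry out the following steps for each $b\in B_0$.

(1) Let $\tilde F_{i,b}$ be the empirical distribution of the residuals in cell $i$ after rounding to the nearest point of $\{j/L:j\in\mathbb Z,\ |j|\le L^2\}$. Discard $b$ unless
$$\|\hat F_{i,b}-\hat F_{i',b}\|_\infty\le2\rho\quad\text{for all }i,i'\text{ in the same stratum},\tag{2.1}$$
$$n\,\mathrm{JS}_n(\tilde F_{1,b},\dots,\tilde F_{k,b})\le k(2L^2+1)\log(n+1)+\log(2/\gamma),\tag{2.2}$$
$$\kappa\,|\bar e_r(b)|\le\rho\quad\text{for all }r.\tag{2.3}$$

(2) Let $\hat\psi_r$ maximize $\mathcal I(\cdot,\bar F_{r,b})$ over $\Psi_n$, and put $\hat J_r=\int\hat\psi_r'\,d\bar F_{r,b}$. Let $\hat\sigma_r^2$ be the pooled within-cell variance of stratum $r$, replaced by 1 if it vanishes.

(3) Calculate
$$U(b)=\frac1{\sqrt n}\sum_r\sum_{i\in C_r}\sum_j\Big\{\big(a_i(b)-\bar a_r(b)\big)\hat\psi_r(e_{ij}(b))+\kappa\,\bar a_r(b)\frac{e_{ij}(b)}{\hat\sigma_r^2}\Big\},$$
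$$\hat M(b)=\sum_r\big\{\hat J_rA_r(b)+\kappa D_r(b)/\hat\sigma_r^2\big\}.$$
With $+$ denoting the Moore–Penrose inverse, put $T(b)=g_b^T\hat M(b)^+U(b)$ and $\hat v(b)=g_b^T\hat M(b)^+g_b$.

(4) If $\kappa=1$, discard $b$ when $T(b)<-z\,\hat v(b)^{1/2}$. If $\kappa=0$, let $T^\pi(b)$ be the statistic after a uniform random permutation $\pi$ of the residuals within strata, and discard $b$ when $\mathbb P_\pi(T^\pi(b)\le T(b))\le\alpha-\gamma$.

Reject $H_0$ if every $b\in B_0$ has been discarded. Otherwise accept it.

To describe the type II error at $(\beta,F)$, put $\delta_i(b)=\mu_i(\beta)-\mu_i(b)$ and let $F_{i,b}$ be the law of $e_{ij}(b)=\eta_{ij}+\delta_i(b)$. For any dominating measure $\nu$ define
$$dG_{r,b}=\prod_{i\in C_r}\Big(\frac{dF_{i,b}}{d\nu}\Big)^{\zeta_i/\lambda_r}d\nu,\qquad \Lambda_r(b,t)=\log\int e^{tx}\,dG_{r,b}(x),$$
and
$$K_0=\inf_{b\in B_0}\sum_r\lambda_r\{-\Lambda_r(b,0)\},\qquad K_1=\inf_{b\in B_0}\sum_r\lambda_r\sup_{t\in\mathbb R}\{-\Lambda_r(b,t)\}.$$
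Then $0\le K_0\le K_1\le\infty$. We say that $F$ has *monotone tails* if each $F_r$ has a Lebesgue density that is monotone near $-\infty$ and near $+\infty$. This covers normal, logistic, Laplace and Student errors, and all densities with bounded support.

**Theorem 2.1.** *Consider Algorithm 2.1 with $\kappa\in\{0,1\}$, and let $F\in\mathcal F_\kappa$.*

*(a) The test is valid on $\mathcal F_\kappa$. If $\kappa=0$, then $\mathbb P_{\beta,F}(\text{reject})\le\alpha$ for all $\beta\in B_0$ and all sample sizes.*

*(b) If $d_\infty(\beta)<\varepsilon$, then*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P_{\beta,F}(\text{accept})\le-K_0 .$$
*If $\kappa=1$ and $F$ has monotone tails, this holds with $K_1$ in place of $K_0$. Without any tail condition, the version $\kappa=1$ is consistent whenever $\mu(\beta)\notin\mu(B_0)$.*

*(c) Let $d_\infty(\beta)<\varepsilon$, and for $\kappa=1$ let the $F_r$ have Lebesgue densities. Then every sequence of tests that is valid on $\mathcal F_\kappa$ satisfies*
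$$\liminf_{n\to\infty}\frac1n\log\mathbb P_{\beta,F}(\text{accept})\ge-K_\kappa .$$

**Remark 2.1.** The identifiability assumption of MBD implies $\mu(\beta)\notin\mu(B_0)$ under $H_1$. The version $\kappa=1$ therefore has both properties stated in their theorem. Neither its level nor its exponent requires identifiability, a nonsingular information matrix or a condition on the extremal doses.

For normal errors, direct integration gives
$$K_1=\min_{b\in B_0}\sum_r\sum_{i\in C_r}\frac{\zeta_i\,\delta_i(b)^2}{2\sigma_r^2}.$$
This is the Chernoff–Stein bound for a statistician who knows the error laws. If the tails are monotone and $\int e^{tx}dF_r=\infty$ for all $t\ne0$ and all $r$, then $K_1=K_0$ by (6.4) below. In that case finite sample validity costs nothing in the exponent.

### 2.3 Local power and comparison with the bootstrap test

Let $I_r=\int(f_r'/f_r)^2f_r$ if $F_r$ has an absolutely continuous density $f_r$, and $I_r=\infty$ otherwise. Let $\beta$ be $\kappa$-regular in the sense of Section 6.1, which is an identifiability and rank condition. Define
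$$\Gamma=\lim_{j_r\to I_r}\Big(\sum_r\big\{j_rA_r(\beta)+\kappa D_r(\beta)/\sigma_r^2\big\}\Big)^{-1},\qquad \tau(g)^2=g^T\Gamma g ,$$
where the matrices are computed with the limiting weights $\zeta_i$. The limit exists, as shown in Section 6.5.

Suppose that $d_\infty(\beta)=\varepsilon$ and $\mathcal G(\beta)=\{g\}$. We call a sequence of tests *locally valid* if it has asymptotic level $\alpha$ along all null sequences with parameter $\beta+u/\sqrt n$ and error laws $(1+q_r/\sqrt n)\,dF_r$. Here $g^Tu>0$, the $q_r$ are bounded, and $\int q_r\,dF_r=\kappa\int xq_r\,dF_r=0$.

**Theorem 2.2.** *Let $F\in\mathcal F_\kappa$, let $\beta$ be $\kappa$-regular with $d_\infty(\beta)=\varepsilon$, and let $\beta_n=\beta+h/\sqrt n$.*

*(a) With $Z\sim\mathcal N(0,\Gamma)$, the test of Algorithm 2.1 satisfies*
$$\liminf_{n\to\infty}\mathbb P_{\beta_n,F}(\text{reject})\ge\mathbb P\Big(\max_{g\in\mathcal G(\beta)}\big\{g^T(Z+h)+z\tau(g)\big\}<0\Big).$$

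*(b) Suppose that $\mathcal G(\beta)=\{g\}$, that $g^Th<0$ and that all $I_r$ are finite. Then the test is locally valid and its power converges to $\Phi(-g^Th/\tau(g)-z)$. No locally valid sequence of tests has a larger upper limit of power.*

For the comparison with MBD put $\Sigma_r=A_r(\beta)+D_r(\beta)$, again with limiting weights. Let $\Sigma=\sum_r\Sigma_r$ and
$$\tau_{LS}^2=g^T\Sigma^{-1}\Big(\sum_r\sigma_r^2\Sigma_r\Big)\Sigma^{-1}g.$$
Call a parameter $b$ *smooth* if it is 1-regular and $\mathcal G(b)$ consists of one nonzero vector.

**Proposition 2.3.** *Let $F\in\mathcal F_1$ and consider the bootstrap test of MBD.*

*(a) Suppose that $\int e^{tx}dF_r=\infty$ for all $t\ne0$ and all $r$, and that some smooth $b$ has $d_\infty(b)>\varepsilon$. Then $n^{-1}\log\mathbb P_{\beta,F}(\text{accept})\to0$ at every alternative $\beta$.*

*(b) If $\beta$ is smooth and $d_\infty(\beta)=\varepsilon$, the power at $\beta+h/\sqrt n$ converges to $\Phi(-g^Th/\tau_{LS}-z)$. For $\kappa=1$ we have $\tau(g)\le\tau_{LS}$. If $R=1$, the curves have a common additive parameter and $\beta$ is $\kappa$-regular, then $\tau(g)^2=\tau_{LS}^2/(\sigma_1^2I_1)$ for either value of $\kappa$.*

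## 3 Finite sample properties

Call a test *exact* if $\mathbb P_{b,F}(\text{reject})\le\alpha$ for all $b\in B_0$ and $F\in\mathcal F_1$ at the given sample size. Whether an exact test can detect an alternative $\beta$ depends only on
$$\xi=\min_{b\in B_0}\ \max_r\ \max_{i,i'\in C_r}|\delta_i(b)-\delta_{i'}(b)| .$$
Thus $\xi>0$ means that no null parameter has the same contrasts within strata as $\beta$. Put $\omega_r(u)=\sup_x\{F_r(x+u)-F_r(x)\}$, which is positive for $u>0$.

**Theorem 3.1.** *Let $d_\infty(\beta)<\varepsilon$ and $F\in\mathcal F_0$.*

*(a) If $\xi>0$, the version $\kappa=0$ satisfies, for all sample sizes,*
$$\mathbb P_{\beta,F}(\text{accept})\le2k\exp\Big\{-2\min_in_i\,\big(\tfrac12\min_r\omega_r(\xi)-\rho\big)_+^2\Big\}.$$

*(b) Every exact test has level $\alpha$ for all error laws in $\mathcal F_0$. If $\xi=0$, its power at $(\beta,F)$ is at most $\alpha$.*

By part (b), the bounds for $\kappa=0$ in Theorems 2.1(c) and 2.2(b) apply to all sequences of exact tests. Part (a) and Theorem 2.1(c) show that $K_0>0$ if $\xi>0$. If $\xi=0$, then $K_0=0$ by definition.

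The permutation version remains optimal when the level is itself exponentially small. For $c\ge0$ let
$$K(c)=\inf_{b\in B_0}\ \inf\Big\{\sum_i\zeta_i\,\mathrm{KL}(Q_i\|F_{i,b}):\ \mathrm{JS}(Q_1,\dots,Q_k)\le c\Big\}.$$

**Theorem 3.2.** *Let $d_\infty(\beta)<\varepsilon$, $F\in\mathcal F_0$ and $\alpha=\alpha_n$ with $-n^{-1}\log\alpha_n\to c\in(0,\infty)$. The version $\kappa=0$ satisfies*
$$\limsup_{n\to\infty}n^{-1}\log\mathbb P_{\beta,F}(\text{accept})\le-K(c).$$
*For every sequence of exact tests with levels $\alpha_n$, the corresponding lower limit is at least $-K(c-)$. The two bounds agree at every continuity point of the monotone function $K$.*

## 4 Clinical trial example

MBD discuss a trial with doses $0,1,3,15$ for Japanese and $0,0.5,9,15$ for Caucasian patients. The models are
$$m_\ell(d,b)=E_0+\frac{E\,d}{\theta_\ell+d},\qquad\theta_\ell>0,\quad\ell=1,2,$$
with common parameters $E_0$ and $E$. If $E\ne0$, the reciprocal of the contrast with placebo is $1/E+(\theta_\ell/E)/d$. Two active doses therefore determine $(E,\theta_\ell)$ through a smooth map. If $E=0$, all contrasts vanish and $\Delta\equiv0$.

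In both cases the contrasts determine $d_\infty$, so $\xi>0$ at every alternative. The permutation version is thus exact and exponentially consistent for all error laws. This includes flat curves, where the assumptions of MBD fail.

The common placebo effect is essential. Suppose that $R=2$, that the groups have separate intercepts, and that $B$ allows one of them to be moved by $2\varepsilon$. This move turns an alternative into a null parameter with the same contrasts. Hence $\xi=0$, and no exact test has power above $\alpha$.

In the model with common $E_0$ and $E$, a nonzero $|\Delta|$ has its only maximum at $\min\{\sqrt{\theta_1\theta_2},15\}$, and $\partial\Delta/\partial E\neq0$ there. Every interior point of $B$ with $d_\infty>0$ is therefore smooth. If one such point has $d_\infty>\varepsilon$ and the errors are Student distributed with finite variance, the bootstrap test has exponent zero at every alternative. Both new versions have the optimal exponent $K_0>0$.

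If the two groups have the same error law, the Pitman efficiency of either version relative to the bootstrap test is $\sigma_1^2I_1$:

| normal | logistic | Laplace | $t_3$ | uniform or discrete |
|---|---|---|---|---|
| $1$ | $\pi^2/9$ | $2$ | $2$ | $\infty$ |

## 5 Conclusion

We have strengthened consistency to decay of the type II error at the best possible exponential rate. We have also strengthened the asymptotic level to a finite sample level whenever this is compatible with nontrivial power. Both versions of the test adapt to the unknown error law.

The results have three limitations. Optimality of the exponent for $\kappa=1$ is proved only under monotone tails. We do not compare local power with the bootstrap test when $\mathcal G(\beta)$ has several elements. Finally, the test requires a search over $B_0$, and its tuning constants were chosen for the proofs. We have not studied its numerical implementation or its power in small trials.

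## 6 Appendix: Proofs

Section 6.1 lists the assumptions. Sections 6.2 and 6.3 treat the finite sample statements and the exponents. Section 6.4 gives an expansion of the score statistic, from which the remaining claims about Algorithm 2.1 follow in Section 6.5. Section 6.6 concerns the bootstrap test.

### 6.1 Assumptions

1. The sets $\mathcal D$ and $B$ are compact and $B_0\neq\emptyset$. The functions $m_\ell$ are twice differentiable in $b$ on an open set containing $B$. They and their first two derivatives are jointly continuous in $(d,b)$.
2. The cells and strata are fixed, and $n_i/n\to\zeta_i>0$.

Let $\Pi_1(b)=\mu(b)$, and let $\Pi_0(b)$ be the vector of all differences $\mu_i(b)-\mu_{i'}(b)$ within strata. An interior point $\beta$ of $B$ is *$\kappa$-regular* if the Jacobian of $\Pi_\kappa$ at $\beta$ has rank $p$ and $\Pi_\kappa(b)\ne\Pi_\kappa(\beta)$ for all $b\in B\setminus\{\beta\}$.

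When $\kappa=0$, an additive parameter common to both curves is first removed from $b$ and absorbed into the errors. This changes neither $\Delta$ nor the family of distributions.

At a $\kappa$-regular point, the rank condition near $\beta$ and compactness away from $\beta$ give
$$|b-b'|\le C\,|\Pi_\kappa(b)-\Pi_\kappa(b')|\qquad\text{for all }b\in B\text{ and all }b'\text{ near }\beta .\tag{6.1}$$
By continuity, $\mathrm{dist}(g_b,\mathcal G(\beta))\to0$ as $b\to\beta$. Comparing each maximum with the value at the other maximizer gives
$$g_{b'}^T(b-b')-C|b-b'|^2\le d_\infty(b)-d_\infty(b')\le g_b^T(b-b')+C|b-b'|^2 .$$
Hence, if $\mathcal G(\beta)=\{g\}$, then $d_\infty(b)-d_\infty(b')=g^T(b-b')+o(|b-b'|)$ as $b,b'\to\beta$. That is, $d_\infty$ is strictly differentiable at $\beta$.

Let $\psi_P$ maximize $\mathcal I(\cdot,P)$ over $\Psi_n$. The first order condition on this convex set gives
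$$\mathcal I(\psi_P,P)-\mathcal I(\psi,P)\ge\mathrm{Var}_P(\psi-\psi_P)\quad(\psi\in\Psi_n),\qquad \mathrm{Var}_P(\psi_P)\le\int\psi_P'\,dP ,\tag{6.2}$$
where the second inequality is the case $\psi=0$. It follows that $\hat J_r$ and the centered scores of the residuals do not depend on the choice of $\hat\psi_r$. By compactness they are continuous functions of the residuals. The acceptance region is therefore the projection of a Borel set, and so it is universally measurable.

### 6.2 Proof of Theorem 2.1(a) for $\kappa=0$ and of Theorem 3.1

Let $X_n$ be the largest Kolmogorov distance, over all cells, between the empirical distribution of the errors and their law. The inequality of Massart (1990), which holds for every law, gives
$$\mathbb P(X_n\ge u)\le2k\exp(-2u^2\min_in_i).$$

Let $\beta\in B_0$. Rejection implies that $\beta$ itself is discarded, and we bound the probability of each way in which this can happen.

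Condition (2.1) holds at $\beta$ if $X_n\le\rho$, so it fails with probability at most $\gamma/2$.

For (2.2), let $P_r$ be the law of a rounded error in stratum $r$. The vector $(\tilde F_{i,\beta})_i$ takes at most $(n+1)^{k(2L^2+1)}$ values. By the multinomial formula, a value $(Q_i)_i$ has probability at most
$$\exp\Big\{-\sum_r\sum_{i\in C_r}n_i\,\mathrm{KL}(Q_i\|P_r)\Big\}\le\exp\{-n\,\mathrm{JS}_n(Q_1,\dots,Q_k)\}.$$
The last inequality holds because the mixture of the $Q_i$ minimizes the inner sum over $P_r$. So (2.2) fails with probability at most $\gamma/2$.

Given the pooled distributions $\bar F_{r,\beta}$, the residuals are uniformly arranged within strata, and $\hat\psi_r$, $\hat M(\beta)$ and $g_\beta$ are fixed. Step (4) therefore discards $\beta$ with probability at most $\alpha-\gamma$. The three bounds add up to $\alpha$.

Now let $\beta$ be arbitrary. If $b$ satisfies (2.1), the triangle inequality gives
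$$\omega_r\big(|\delta_i(b)-\delta_{i'}(b)|\big)=\|F_{i,b}-F_{i',b}\|_\infty\le2\rho+2X_n,\qquad i,i'\in C_r .\tag{6.3}$$
Acceptance thus implies $X_n\ge\frac12\min_r\omega_r(\xi)-\rho$, which proves Theorem 3.1(a).

Every law is a total variation limit of centered laws with finite positive variance: truncate it, and add a small distant atom to correct the mean. For fixed $n$ the product measures then converge in total variation. Hence an exact test has level $\alpha$ on $\mathcal F_0$. If $\xi=0$, some $b\in B_0$ has $\delta_i(b)$ constant on each stratum. Then $\mathbb P_{\beta,F}=\mathbb P_{b,F'}$ for shifted laws $F'$, which proves Theorem 3.1(b). ∎

### 6.3 Proof of the exponents in Theorems 2.1 and 3.2

For a finite measure $G$ put $\mathrm{KL}(Q\|G)=\int\log(dQ/dG)\,dQ$, with the value $\infty$ unless $Q\ll G$. The minimum over $Q$ is $-\log G(\mathbb R)$. Adding the logarithms of the densities shows that
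$$\sum_{i\in C_r}\zeta_i\,\mathrm{KL}(Q\|F_{i,b})=\lambda_r\,\mathrm{KL}(Q\|G_{r,b}).$$
Since $\mathrm{JS}=0$ means that the $Q_i$ agree within strata, it follows that $K(0)=K_0$.

Suppose that $F$ has monotone tails, and put $s=\max_i|\delta_i(b)|$. The density of $G_{r,b}$ is at least $f_r(x+s)$ for large $x$ and at least $f_r(x-s)$ for large $-x$. Therefore
$$\Lambda_r(b,t)<\infty\quad\Longrightarrow\quad\int e^{tx}dF_r<\infty .\tag{6.4}$$

**Upper bounds.** Let $c=\lim(-n^{-1}\log\alpha_n)$, so that $c=0$ for a fixed level. Fix $b_0\in B_0$. Let $E_n(\theta)$ be the event that some $b\in B_0$ with $|b-b_0|\le\theta$ passes Step (1).

**Lemma 6.1.** *If the residuals $e_{ij}(b_0)$ are independent with arbitrary laws $P_i$ in the cells, then*
$$\lim_{\theta\downarrow0}\limsup_{n\to\infty}\frac1n\log\mathbb P(E_n(\theta))\le-\inf\Big\{\sum_i\zeta_i\,\mathrm{KL}(Q_i\|P_i):\ \mathrm{JS}(Q_1,\dots,Q_k)\le c\Big\}.$$

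*Proof.* Let $\mathcal C_\theta$ be the weak closure of the set of all values taken by $(\hat F_{i,b_0})_i$ on the events $E_n(\theta)$ with $n\ge1/\theta$. By Sanov's theorem, this vector satisfies the large deviation upper bound for weakly closed sets. The rate function is $\sum_i\zeta_i\mathrm{KL}(Q_i\|P_i)$, and it has compact level sets (Dembo and Zeitouni, 1998, Theorem 6.2.10 and Exercise 4.2.7). As $\theta\downarrow0$, its infimum over the decreasing closed sets $\mathcal C_\theta$ tends to its infimum over their intersection (ibid., Lemma 4.1.6).

A point $(Q_i)_i$ of the intersection is a weak limit of values of $(\hat F_{i,b_0})_i$ along which $n\to\infty$ and some $b\to b_0$ satisfies (2.2). The rounding maps converge to the identity uniformly on compact sets, so $(\tilde F_{i,b})_i$ has the same limit. The right side of (2.2), divided by $n$, tends to $c$. Joint lower semicontinuity of KL now gives $\mathrm{JS}(Q_1,\dots,Q_k)\le c$. ∎

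Apply the lemma with $P_i=F_{i,b_0}$. For any $K<K(c)$, each $b_0$ has a neighborhood for which the exponent is at most $-K$. Finitely many of these neighborhoods cover $B_0$. A union bound proves the upper bound in Theorem 3.2 and the first assertion of Theorem 2.1(b).

Now let $\kappa=1$, let $F$ have monotone tails, and let $K<K_1$. Choose $t_r$ with $\Lambda_r(b_0,t_r)\le0$ and $\sum_r\lambda_r\Lambda_r(b_0,t_r)<-K$. By (6.4), $\phi_i=\int e^{t_rx}dF_{i,b_0}$ is finite for $i\in C_r$. Let $\mathbb P'$ be the measure under which the residuals at $b_0$ are independent with laws $dP_i=\phi_i^{-1}e^{t_rx}dF_{i,b_0}$. Then
$$\frac{d\mathbb P_{\beta,F}}{d\mathbb P'}=\prod_i\phi_i^{n_i}\ \exp\Big\{-\sum_rt_rN_r\bar e_r(b_0)\Big\}.$$
On $E_n(\theta)$ we have $|\bar e_r(b_0)|\le\rho+C\theta$ by (2.3).

The weighted geometric mean of the $P_i$, $i\in C_r$, equals $e^{t_rx}dG_{r,b_0}$ divided by $\prod_{i\in C_r}\phi_i^{\zeta_i/\lambda_r}$. Hence, for these $P_i$ and $c=0$, the right side in Lemma 6.1 is
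$$\sum_r\lambda_r\Lambda_r(b_0,t_r)-\sum_i\zeta_i\log\phi_i .$$
The terms involving $\phi_i$ cancel against the likelihood ratio, and we obtain
$$\lim_{\theta\downarrow0}\limsup_{n\to\infty}\frac1n\log\mathbb P_{\beta,F}(E_n(\theta))\le\sum_r\lambda_r\Lambda_r(b_0,t_r)<-K .$$
The same covering argument gives the bound $-K_1$.

**Lower bounds.** We use two standard facts and include their proofs.

**Lemma 6.2.** *Let the observations be independent, with laws $P_i$ in the cells under $\mathbb P$ and laws $Q_i$ under $\mathbb Q$. If $\liminf\mathbb Q(E_n)>0$, then*
$$\liminf n^{-1}\log\mathbb P(E_n)\ge-\sum_i\zeta_i\,\mathrm{KL}(Q_i\|P_i).$$
*The same holds along subsequences.*

*Proof.* Let the sum be $K<\infty$, and let $\ell_n=\log(d\mathbb Q/d\mathbb P)$. For $\theta>0$,
$$\mathbb P(E_n)\ge e^{-n(K+\theta)}\big\{\mathbb Q(E_n)-\mathbb Q(\ell_n>n(K+\theta))\big\}.$$
The last probability tends to zero by the law of large numbers. ∎

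**Lemma 6.3.** *Let the finite measure $G$ charge both $(-\infty,0)$ and $(0,\infty)$. Then there are nondegenerate centered laws $Q^{(m)}$ with compact support such that $\mathrm{KL}(Q^{(m)}\|G)\to-\log\inf_t\int e^{tx}dG$.*

*Proof.* For $m\ge m_0$, the function $\phi_m(t)=\int_{[-m,m]}e^{tx}dG$ tends to infinity as $|t|\to\infty$. Let $t_m$ be its minimizer. The law $dQ^{(m)}=1_{[-m,m]}e^{t_mx}dG/\phi_m(t_m)$ is centered, and its divergence is $-\log\phi_m(t_m)$.

The $t_m$ lie in the compact set $\{\phi_{m_0}\le G(\mathbb R)\}$, so they have a limit point $t^*$. Monotonicity in $m$ gives $\phi_{m'}(t^*)\le\lim_m\phi_m(t_m)$ for every $m'$. Letting $m'\to\infty$ shows that $\inf_t\int e^{tx}dG\le\lim_m\phi_m(t_m)$. The reverse inequality is obvious. ∎

Let $b\in B_0$ and $Q\in\mathcal F_\kappa$. Under $\mathbb P_{b,Q}$, a valid sequence of tests accepts with probability at least $1-\alpha+o(1)$. Lemma 6.2 gives
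$$\liminf_{n\to\infty}\frac1n\log\mathbb P_{\beta,F}(\text{accept})\ge-\sum_r\lambda_r\,\mathrm{KL}(Q_r\|G_{r,b}).$$
It suffices to consider those $b$ for which the sum defining $K_\kappa$ is finite. For $\kappa=0$ take $Q_r=G_{r,b}/G_{r,b}(\mathbb R)$. For $\kappa=1$ the measure $G_{r,b}$ has no atoms, so $\inf_t\Lambda_r(b,t)>-\infty$ forces it to charge both half-lines, and we take $Q_r$ from Lemma 6.3. Optimizing over $b$ proves Theorem 2.1(c).

For Theorem 3.2, let $b\in B_0$ and $\mathrm{JS}(Q_1,\dots,Q_k)<c$. Let $\mathbb Q$ give the residuals at $b$ the laws $Q_i$. By Theorem 3.1(b), exact tests reject with probability at most $\alpha_n$ under the parameter $b$ and the error laws $\bar Q_r$. If $\mathbb Q(\text{reject})$ did not tend to zero, Lemma 6.2 would give $\alpha_n\ge\exp\{-n\,\mathrm{JS}-o(n)\}$ along a subsequence, a contradiction. Hence $\mathbb Q(\text{accept})\to1$. A second application of Lemma 6.2, with $P_i=F_{i,b}$, and optimization over $b$ and the $Q_i$ give the bound $-K(c-)$. ∎

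### 6.4 Expansion of the score statistic

From now on $\alpha$ is fixed and $F\in\mathcal F_\kappa$. Let $\psi_{r,n}$ maximize $\mathcal I(\cdot,F_r)$ over $\Psi_n$. Put $J_{r,n}=\int\psi_{r,n}'dF_r$ and $V_{r,n}=\mathrm{Var}_{F_r}(\psi_{r,n})$. We claim that
$$V_{r,n}\le J_{r,n}\to I_r\in(0,\infty],\qquad\text{and}\qquad V_{r,n}\to I_r\ \text{ if }I_r<\infty .\tag{6.5}$$

The inequality is part of (6.2). By Huber (1981, Section 4.4), $I_r$ is the supremum of $(\int\psi'dF_r)^2/\int\psi^2dF_r$ over compactly supported $C^1$ functions. Smooth functions suffice by approximation, and each of them lies in $\Psi_n$ eventually. After rescaling $\psi$, this gives $\liminf(2J_{r,n}-V_{r,n})\ge I_r$, which settles the case $I_r=\infty$. If $I_r<\infty$, put $\varphi_r=-f_r'/f_r$. Integration by parts gives $\mathcal I(\psi,F_r)=I_r-\mathrm{Var}_{F_r}(\psi-\varphi_r)$. Hence $\mathrm{Var}_{F_r}(\psi_{r,n}-\varphi_r)\to0$, and (6.5) follows.

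With all gradients evaluated at $\beta$, define
$$S_n=\frac1{\sqrt n}\sum_r\sum_{i\in C_r}\sum_j\Big\{(a_i-\bar a_r)\psi_{r,n}(\eta_{ij})+\kappa\,\bar a_r\frac{\eta_{ij}}{\sigma_r^2}\Big\},\qquad M_n=\sum_r\Big\{J_{r,n}A_r+\kappa\frac{D_r}{\sigma_r^2}\Big\}.$$
Since $\sum_{i\in C_r}n_i(a_i-\bar a_r)=0$, the vector $S_n$ is centered and its two parts are uncorrelated. Its covariance matrix is
$$W_n=\sum_r\big\{V_{r,n}A_r+\kappa D_r/\sigma_r^2\big\}\preceq M_n .$$
The centered summands are bounded by $C(L^3+\kappa|\eta_{ij}|)/\sqrt n$, so the Lindeberg condition holds.

**Lemma 6.4.** *Let the true parameter be $\beta_n=\beta+h/\sqrt n$. For every $C$, uniformly in $|b-\beta_n|\le C\rho$,*
$$\hat M(b)=M_n+o_{\mathbb P}(1),\qquad U(b)=S_n-\hat M(b)\sqrt n\,(b-\beta_n)+o_{\mathbb P}(1).$$

*Proof.* Write $\tilde O(x_n)$ for a term that is $O_{\mathbb P}(x_nL^m)$ for some fixed $m$, uniformly in $b$ and in the functions involved. Let $\mathbb P_i$ be the empirical measure of the errors in cell $i\in C_r$. The residuals are $\eta_{ij}+\delta_i$, where
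$$\delta_i=-a_i(b)^T(b-\beta_n)+O(\rho^2)=\tilde O(n^{-1/2}).$$

*Step 1: the estimated score.* For $\psi\in\Psi_n$, the functions $\psi$, $\psi^2$ and $\psi'$ have supremum norm, Lipschitz constant and total variation bounded by a power of $L$. For a function $\chi$ of bounded variation, $|(\mathbb P_i-F_r)\chi|\le X_n\mathrm{TV}(\chi)$. Hence the integrals of these three functions under $\mathbb P_i$, $\bar F_{r,b}$ and $F_r$ differ by $\tilde O(n^{-1/2})$. In particular,
$$\sup_{\psi\in\Psi_n}|\mathcal I(\psi,\bar F_{r,b})-\mathcal I(\psi,F_r)|=\tilde O(n^{-1/2}).$$
By (6.2), the function $\chi=\hat\psi_r-\psi_{r,n}$ has standard deviation $\tilde O(n^{-1/4})$ under $F_r$. The identity $2\int\psi'dP=\mathcal I(\psi,P)+\mathrm{Var}_P(\psi)$ then gives $\hat J_r=J_{r,n}+\tilde O(n^{-1/4})$. We also have $A_r(b)=A_r(\beta)+O(\rho)$ and $D_r(b)=D_r(\beta)+O(\rho)$, and $\hat\sigma_r^2\to\sigma_r^2$ in probability if $\kappa=1$. This proves the first assertion.

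*Step 2: equicontinuity.* Let $\chi_0$ be the linear interpolant of $\chi$ on an equidistant grid in $[-L,L]$ with mesh of order $n^{-1/4}$. Since $\chi'$ is $2L$-Lipschitz, $\chi-\chi_0$ has total variation $\tilde O(n^{-1/4})$ and supremum norm $\tilde O(n^{-1/2})$. Thus $\sqrt n(\mathbb P_i-F_r)(\chi-\chi_0)=\tilde O(n^{-1/4})$, and $\chi_0$ has standard deviation $\tilde O(n^{-1/4})$.

The interpolants lie in a deterministic linear space of dimension $O(Ln^{1/4})$. Modulo functions that are $F_r$-almost surely constant, choose a basis of uncorrelated functions $\chi_l$ with variance one. The Cauchy–Schwarz inequality gives
$$n_i|(\mathbb P_i-F_r)\chi_0|^2\le\mathrm{Var}_{F_r}(\chi_0)\sum_ln_i|(\mathbb P_i-F_r)\chi_l|^2 ,$$
and the sum has expectation $O(Ln^{1/4})$. Consequently $\sqrt n(\mathbb P_i-F_r)\chi=\tilde O(n^{-1/8})$.

*Step 3: linearization.* Taylor's formula and Steps 1 and 2 give
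$$\frac1{n_i}\sum_j\hat\psi_r(e_{ij}(b))=\int\hat\psi_r\,dF_r+(\mathbb P_i-F_r)\psi_{r,n}+\hat J_r\delta_i+\tilde O(n^{-5/8}).$$
Multiply by $n_i(a_i(b)-\bar a_r(b))/\sqrt n$ and sum over $i\in C_r$. The first term cancels. In the second term, replacing $b$ by $\beta$ in the coefficients costs $\tilde O(n^{-1/2})$. The third term gives $-\hat J_rA_r(b)\sqrt n(b-\beta_n)+\tilde O(n^{-1/2})$.

If $\kappa=1$, the remaining contribution of stratum $r$ to $U(b)$ is
$$\hat\sigma_r^{-2}\Big\{\bar a_r(b)\,n^{-1/2}\sum_{i\in C_r}\sum_j\eta_{ij}-D_r(b)\sqrt n(b-\beta_n)+O(\sqrt n\rho^2)\Big\}.$$
In its first term we may replace $\hat\sigma_r$ by $\sigma_r$ and $b$ by $\beta$. Adding all contributions proves the second assertion. ∎

### 6.5 Completion of the proof of Theorem 2.1 and proof of Theorem 2.2

**Level for $\kappa=1$.** Let $\beta\in B_0$. By Section 6.2 and $n\rho^2\to\infty$, the point $\beta$ passes Step (1) with probability tending to one.

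The vectors $U(\beta)$, $S_n$ and the ranges of $\hat M(\beta)$, $M_n$ lie in the span of the $a_i(\beta)$. We work in this space and let $g$ be the projection of $g_\beta$ onto it. If $g=0$, then $T(\beta)=\hat v(\beta)=0$, and Step (4) does not discard $\beta$.

Let $g\ne0$. By (6.5), the eigenvalues of $M_n$ on this space are bounded away from zero. Moreover $M_n^{-1/2}S_n=O_{\mathbb P}(1)$ because $W_n\preceq M_n$. Lemma 6.4 with $h=0$ and $b=\beta$ gives
$$\frac{T(\beta)}{\hat v(\beta)^{1/2}}=\frac{g^TM_n^{-1}S_n}{(g^TM_n^{-1}g)^{1/2}}+o_{\mathbb P}(1).$$
Every subsequential limit of the right side is centered normal with variance at most one. Since $z>0$, Theorem 2.1(a) follows.

**Localization and consistency.** Choose $x_0$ with $F_r(x_0)-F_r(-x_0)\ge1/2$. Covering $(-x_0,x_0]$ by intervals of length $u$ shows that $\omega_r(u)\ge u/(4x_0+2u)$.

With probability tending to one we have $X_n\le\rho$ and, if $\kappa=1$, all stratum means of the errors are at most $\rho$ in absolute value. On this event, (6.3) and (2.3) imply for large $n$ that every $b$ passing Step (1) satisfies
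$$|\Pi_\kappa(b)-\Pi_\kappa(\beta_n)|\le C\rho ,$$
where $\beta_n$ is the true parameter. Since $\mu(B_0)$ is compact, this proves the last assertion of Theorem 2.1(b). In the setting of Theorem 2.2 it gives $|b-\beta_n|\le C\rho$ by (6.1).

**The limit of $Z_n=M_n^{-1}S_n$.** Let $\beta$ be $\kappa$-regular, so that $M_n^{-1}$ is bounded. Write $M_n=M_n'+M_n''$ with $M_n''=\sum_{r:I_r=\infty}J_{r,n}A_r$. For large $n$ the kernel $\mathcal K$ of $M_n''$ does not depend on $n$. The matrices $M_n'$ converge to a matrix $M'$ that is positive definite on $\mathcal K$.

Fix $x\in\mathbb R^p$ and put $y_n=M_n^{-1}x$. Since $y_n^TM_ny_n$ is bounded, every limit point $y$ lies in $\mathcal K$. It satisfies $w^TM'y=w^Tx$ for all $w\in\mathcal K$, which determines it uniquely. The same argument applies to the matrices in the definition of $\Gamma$. Hence $\Gamma$ exists and $M_n^{-1}\to\Gamma$.

Taking $w=y$ shows that $y_n^TM_n''y_n=x^Ty_n-y_n^TM_n'y_n\to0$. With (6.5) this gives $y_n^TW_ny_n\to y^TM'y=x^T\Gamma x$. By the Lindeberg theorem, $Z_n$ converges in distribution to $Z$.

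**Critical values.** Fix $\theta>0$. We claim that, with probability tending to one, Step (4) discards every $b$ with
$$|b-\beta_n|\le C\rho\qquad\text{and}\qquad T(b)<-(z+\theta)\hat v(b)^{1/2}.$$
This is clear for $\kappa=1$.

Let $\kappa=0$. By Lemma 6.4 we may assume that $\hat M(b)^{-1}$ is uniformly bounded. We may also assume $\hat v(b)>0$, since otherwise $T(b)=0$. Then $T^\pi(b)/\hat v(b)^{1/2}$ is a sum of $R$ independent statistics of the form $\sum_jc_jy_{\pi(j)}$, with $\sum_jc_j=\sum_jy_j=0$, $|c_j|\le Cn^{-1/2}$ and $|y_j|\le CL^3$. With $w=\hat M(b)^{-1}g_b$, their variances are
$$s_r^2=\frac{N_r}{N_r-1}\,\mathrm{Var}_{\bar F_{r,b}}(\hat\psi_r)\,\frac{w^TA_r(b)w}{\hat v(b)} .$$
By (6.2), $\sum_rs_r^2\le1+o(1)$.

The theorem of Bolthausen (1984) bounds the Kolmogorov distance between the $r$th statistic and $\mathcal N(0,s_r^2)$ by
$$\frac{C}{N_rs_r^3}\sum_j|c_j|^3\sum_j|y_j|^3\le\frac{CL^9}{s_r^3\sqrt n}.$$
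Along any sequence of such arrays, every subsequential limit of the sum is therefore centered normal with variance at most one. Terms with $s_r\to0$ are negligible. So the permutation $p$-value is at most $\Phi(-z-\theta)+o(1)$ uniformly, which is eventually below $\alpha-\gamma$. This proves the claim.

**Proof of Theorem 2.2(a).** Let $b\in B_0$ satisfy $|b-\beta_n|\le C\rho$, and let $(d,s)$ be a pair defining $g_b$. Then $s\Delta(d,b)\ge\varepsilon\ge s\Delta(d,\beta)$, so Taylor's formula gives $\sqrt n\,g_b^T(b-\beta)\ge-C\sqrt n\rho^2$. By Lemma 6.4, uniformly in these $b$,
$$T(b)=g_b^TZ_n-\sqrt n\,g_b^T(b-\beta_n)+o_{\mathbb P}(1)\le g_b^T(Z_n+h)+o_{\mathbb P}(1),$$
and $\hat v(b)=\tau(g_b)^2+o_{\mathbb P}(1)$. Moreover, $g_b$ approaches $\mathcal G(\beta)$ uniformly. Outside an event of vanishing probability, acceptance therefore implies
$$\max_{g\in\mathcal G(\beta)}\big\{g^T(Z_n+h)+(z+\theta)\tau(g)\big\}\ge-\theta .$$
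Apply the portmanteau theorem and let $\theta\downarrow0$. ∎

**Proof of Theorem 2.2(b).** Local validity for $\kappa=0$ follows from Theorem 2.1(a).

For $\kappa=1$ put $b_n=\beta+u/\sqrt n$. Under $\mathbb P_{b_n,F}$, the point $b_n$ passes Step (1) with probability tending to one, and
$$T(b_n)/\hat v(b_n)^{1/2}=g^TZ_n/\tau(g)+o_{\mathbb P}(1).$$
The perturbed error laws give a contiguous sequence with score $n^{-1/2}\sum_{r,i,j}q_r(\eta_{ij})$. This score is uncorrelated with $S_n$, because the coefficients $a_i-\bar a_r$ are centered and $\int xq_r\,dF_r=0$. By Le Cam's third lemma the limit of the statistic remains $\mathcal N(0,1)$. Hence the test is locally valid.

For the envelope, take $t>-g^Th$ and put $w=t\,\Gamma g/\tau(g)^2$ and $u=h+w$. Then $g^Tu>0$. The family $(1+sq_r(x-\delta))f_r(x-\delta)$ is differentiable in quadratic mean at $(\delta,s)=0$, with score $(\varphi_r,q_r)$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the log likelihood ratio of $\mathbb P_{\beta_n,F}$ against the null sequence given by $(u,q)$ is asymptotically $\mathcal N(-v/2,v)$ under the latter, where
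$$v=\sum_r\sum_{i\in C_r}\zeta_i\int\big(w^Ta_i\,\varphi_r+q_r\big)^2dF_r .$$
The Neyman–Pearson lemma bounds the limiting power of locally valid tests by $\Phi(\sqrt v-z)$.

We have $\int\varphi_r\,dF_r=0$ and, if $\kappa=1$, $\int x\varphi_r\,dF_r=1$. So the function $-w^T\bar a_r(\varphi_r-\kappa x/\sigma_r^2)$ satisfies the linear constraints on $q_r$. It is an $L^2(F_r)$-limit of bounded functions that satisfy them. Along such approximations,
$$v\to\sum_r w^T\big(I_rA_r+\kappa D_r/\sigma_r^2\big)w=w^T\Gamma^{-1}w=t^2/\tau(g)^2 .$$
Letting $t\downarrow-g^Th$ gives the bound $\Phi(-g^Th/\tau(g)-z)$. By part (a), Algorithm 2.1 attains it. ∎

### 6.6 Proof of Proposition 2.3

The test of MBD computes the least squares estimate $\hat\beta$ and $\hat d=d_\infty(\hat\beta)$. It generates normal bootstrap data, with the estimated variances, at a parameter $\tilde\beta$. Here $\tilde\beta=\hat\beta$ if $\hat d\ge\varepsilon$, and otherwise $\tilde\beta$ is the least squares estimate subject to $d_\infty=\varepsilon$. The test rejects if $\hat d<\hat q$, where $\hat q$ is the $\alpha$-quantile of the bootstrap version of $\hat d$.

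Let $b$ be smooth. Suppose that the vector of cell means satisfies $\bar Y=\mu(b_n)+O_{\mathbb P}(n^{-1/2})$ with $b_n\to b$. Then (6.1) and the normal equations give
$$\hat\beta-b_n=\Sigma^{-1}\sum_i\zeta_i\,a_i(b)\big(\bar Y_i-\mu_i(b_n)\big)+o_{\mathbb P}(n^{-1/2}),$$
with $\Sigma$ evaluated at $b$. We apply this to the bootstrap data and use the strict differentiability of $d_\infty$. If $\tilde\beta\to b$ and the variance estimates converge to positive limits, both in probability, we obtain
$$\sqrt n\,\big(\hat q-\max\{\hat d,\varepsilon\}\big)\to-z\,\tau_{LS}<0\quad\text{in probability},\tag{6.6}$$
where $\tau_{LS}$ is evaluated at $b$ and at these limits.

(a) Each $F_{i,b}$ charges both half-lines and satisfies $\inf_t\int e^{tx}dF_{i,b}=1$. Given $\theta>0$, Lemma 6.3 provides nondegenerate centered laws $Q_i$ with compact support and $\mathrm{KL}(Q_i\|F_{i,b})<\theta$. If the residuals at $b$ have these laws, then $\hat\beta\to b$ and $\hat d\to d_\infty(b)>\varepsilon$, and the variance estimates have positive limits. By (6.6), the test accepts with probability tending to one. Lemma 6.2 gives $\liminf n^{-1}\log\mathbb P_{\beta,F}(\text{accept})\ge-\theta$, and $\theta$ was arbitrary.

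(b) Under $\beta+h/\sqrt n$, the variable $\sqrt n(\hat d-\varepsilon)$ is asymptotically $\mathcal N(g^Th,\tau_{LS}^2)$. The point $\beta$ satisfies the constraint $d_\infty=\varepsilon$, so $\tilde\beta\to\beta$ by (6.1). By (6.6), the test rejects if and only if
$$\min\{\sqrt n(\hat d-\varepsilon),0\}<-z\tau_{LS}+o_{\mathbb P}(1).$$
This gives the stated limit.

For $\kappa=1$, the inequality $I_r\ge\sigma_r^{-2}$ and the Gauss–Markov theorem yield
$$\Gamma\preceq\Big(\sum_r\Sigma_r/\sigma_r^2\Big)^{-1}\preceq\Sigma^{-1}\Big(\sum_r\sigma_r^2\Sigma_r\Big)\Sigma^{-1}.$$

Finally, let $R=1$ and let the curves have a common additive parameter. The corresponding entry of $g$ vanishes. Let $\tilde g$ and $\tilde A$ be $g$ and $A_1$ with this coordinate removed. Taking Schur complements gives $\tau_{LS}^2=\sigma_1^2\,\tilde g^T\tilde A^{-1}\tilde g$ and, for either value of $\kappa$, $\tau(g)^2=I_1^{-1}\,\tilde g^T\tilde A^{-1}\tilde g$. ∎
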